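# A Short Convergence Proof for Differentially Private SGD with Adaptive Sigmoid Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sigmoid (AdaSig) clipping bounds each sample gradient by a sigmoid of its norm, with a slope that is learned during training. Moradi Kalarde, Bereyhi, Liang, and Dong proved that differentially private stochastic gradient descent (DP-SGD) with this clipping rule converges on smooth non-convex losses under symmetric gradient noise. Most of their proof is a study of the partial derivatives of a function of the noise magnitude and angle. We replace that study with a vector form of the addition formula for the hyperbolic tangent, which follows from Jensen's inequality at two points. This yields their theorem under the same assumptions, with the same learning rate, privacy guarantee, and explicit constant.

## 1 Introduction

DP-SGD [2] protects training samples by clipping their gradients and adding Gaussian noise to the sum. Clipping biases the update, so a convergence proof must show that the expected clipped gradient remains aligned with the true gradient. Once this alignment is quantified, the usual descent argument applies.

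For the DP-SGD-AdaSig algorithm, the convergence guarantee is Theorem 7.5 of [1]. Its alignment step takes seven auxiliary results: Lemmas E.2–E.5, Theorem E.6, and Lemmas E.7–E.8, spanning Eqs. (43)–(80) of that paper. These results express the alignment through the relative magnitude and the angle of the noise, determine the signs of the two partial derivatives, and evaluate the resulting worst case.

Our starting point is that the sigmoid in AdaSig is a hyperbolic tangent, and that

$$
\tanh a+\tanh b=\frac{\sinh(a+b)}{\cosh a\,\cosh b}. \tag{1}
$$

If $a$ and $b$ are a scalar gradient plus and minus the same noise, the noise cancels from the numerator. We show that the same cancellation is available in every dimension. The contributions are the following.

- We extend (1) to an inequality for vectors (Lemma B.1). Together with an elementary bound on its denominator (Lemma B.2), it replaces all seven results above. Neither lemma differentiates the clipping function or locates a worst-case noise vector.
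- We deduce Theorem 7.5 and Corollary 7.7 of [1] with no loss in the constants. No result of [1] is used. The only imported theorem is the privacy accountant of [2], which [1] also imports and which plays no role in the alignment step.

## 2 Related Work

**Clipping under symmetric noise.** Chen, Wu, and Hong [3] used noise symmetry to prove alignment for vanilla clipping, with a bound weighted by the probability that the noise is small. Bu et al. [4] treated automatic clipping by pairing opposite noise values and studying a function of the noise magnitude and angle. The proof in [1], the only earlier proof of the AdaSig theorem that we know of, adapts this method. We retain the pairing from these works, as well as the descent argument and the bound on the slope from [1]. The scalar identity (1) also appears in [1, Eq. (79)], where it evaluates the worst case after the derivative analysis has identified it.

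**General nonlinearities.** Jakovetić et al. [5] and Armacki et al. [6] prove alignment bounds for broad classes of radial maps. They assume a noise density that is non-degenerate near the origin, and their constants depend on the noise distribution. The theorem considered here requires no density and has an explicit constant.

**Vector inequalities.** For two vectors of fixed lengths, inner products of their radial images are affine in the cosine of the angle between them. This is a familiar device for the monotonicity inequalities associated with the $p$-Laplacian; see [7] for inequalities of that type. Lemma B.1 combines this device with (1) and convexity.

## 3 Preliminaries

### 3.1 Differential Privacy

A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr\{\mathcal M(S)\in E\}\le e^\epsilon\Pr\{\mathcal M(S')\in E\}+\delta$ for all events $E$ and all datasets $S,S'$ that differ by adding or removing one sample. Throughout, $\epsilon>0$, $0<\delta<1$, and $\|\cdot\|$ is the Euclidean norm.

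**Theorem 3.1** (Abadi et al. [2, Theorem 1]). *There are constants $u,\nu>0$ with the following property. Suppose that each of $T$ rounds selects every sample independently with probability $q$, maps each selected sample to a vector of norm at most one, and releases the sum of these vectors plus $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise. The map may depend on earlier releases. If $\epsilon\le uq^2T$ and $\sigma^2\ge\nu^2q^2T\log(1/\delta)/\epsilon^2$, then the sequence of releases is $(\epsilon,\delta)$-DP.*

### 3.2 The DP-SGD-AdaSig Algorithm

We write the algorithm, and later the assumptions, in the form in which Appendices C–E of [1] use them. For $\mathbf x\in\mathbb R^d$, let

$$
\Phi(\mathbf x)\triangleq\tanh(\|\mathbf x\|)\frac{\mathbf x}{\|\mathbf x\|},\qquad \Phi(\mathbf 0)\triangleq\mathbf 0 .
$$

Since $\frac{2}{1+e^{-x}}-1=\tanh(x/2)$, AdaSig clipping with slope $\alpha>0$ maps a gradient $\mathbf v$ to $\Phi(\alpha\mathbf v/2)$.

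Consider $N$ samples, an expected batch size $1\le B\le N$, and fixed initial values $\boldsymbol\theta_0$ and $\alpha_0>0$. Let $\mathbf g_{i,t}$ be the gradient of the loss of sample $i$ at $\boldsymbol\theta_t$. Iteration $t$ draws a batch $\mathcal B_t$ by selecting each sample independently with probability $q=B/N$, and computes

$$
\hat{\mathbf s}_t=\sum_{i\in\mathcal B_t}\Phi\Big(\frac{\alpha_t\mathbf g_{i,t}}{2}\Big)+\sigma_s\mathbf n_t,\qquad
\hat{\mathbf r}_t=\sum_{i\in\mathcal B_t}\frac{\mathbf g_{i,t}}{1+\cosh(\alpha_t\|\mathbf g_{i,t}\|)}+\frac{0.448\,\sigma_r}{\alpha_t}\mathbf n_t' . \tag{2}
$$

Here $\mathbf n_t,\mathbf n_t'\sim\mathcal N(\mathbf 0,\mathbf I_d)$. The batch and the two noise vectors are independent of each other, of the data, and of the past. With $\hat{\mathbf r}_{-1}=\mathbf 0$, the updates are

$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac{\lambda}{B}\hat{\mathbf s}_t,\qquad
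\alpha_{t+1}=\alpha_t\exp\!\big(\lambda_\alpha\operatorname{sign}(\hat{\mathbf s}_t^\top\hat{\mathbf r}_{t-1})\big). \tag{3}
$$

## 4 Privacy Analysis

Choose $\nu_s,\nu_r>0$ with $\nu_s^{-2}+\nu_r^{-2}=\nu^{-2}$, and set

$$
\sigma_s^2=\frac{\nu_s^2B^2T\log(1/\delta)}{N^2\epsilon^2},\qquad
\sigma_r^2=\frac{\nu_r^2B^2T\log(1/\delta)}{N^2\epsilon^2}. \tag{4}
$$

**Proposition 4.1.** *If $\epsilon\le uq^2T$, then $T$ iterations of (2)–(3) with the noise multipliers (4) are $(\epsilon,\delta)$-DP.*

As in [1], the two queries are treated as a single Gaussian mechanism. The argument is included in Appendix A for completeness.

## 5 Convergence Analysis

Let $L$ be the differentiable population loss and $\mathbf g_t\triangleq\nabla L(\boldsymbol\theta_t)$. We abbreviate $\mathbb E[\,\cdot\mid\boldsymbol\theta_t,\alpha_t]$ to $\mathbb E_t$.

**Assumption 5.1** (Lower bound). $L(\boldsymbol\theta)\ge L^*$ for all $\boldsymbol\theta$.

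**Assumption 5.2** (Smoothness). For some $\beta>0$ and all $\boldsymbol\theta,\boldsymbol\theta'$,

$$
L(\boldsymbol\theta')\le L(\boldsymbol\theta)+\nabla L(\boldsymbol\theta)^\top(\boldsymbol\theta'-\boldsymbol\theta)+\tfrac\beta2\|\boldsymbol\theta'-\boldsymbol\theta\|^2 .
$$

**Assumption 5.3** (Bounded gradient). For some $G>0$, $\|\mathbf g_t\|\le G$ for all $t$.

**Assumption 5.4** (Symmetric noise). Given $(\boldsymbol\theta_t,\alpha_t)$, every $\mathbf g_{i,t}$ is distributed as $\mathbf g_t+\Delta_t$, where $\Delta_t$ and $-\Delta_t$ have the same distribution.

To state the result, define

$$
D\triangleq L(\boldsymbol\theta_0)-L^*,\qquad
M\triangleq1+\frac{d\sigma_s^2}{2B^2}=1+\frac{d\nu_s^2T\log(1/\delta)}{2N^2\epsilon^2}.
$$

**Theorem 5.5** (Theorem 7.5 of [1]). *Suppose that Assumptions 5.1–5.4 hold and $\epsilon\le uq^2T$. Fix $r\ge G$ and $k_1,k_2>0$. Run DP-SGD-AdaSig for $T$ iterations with the noise multipliers (4) and*

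$$
\lambda_\alpha=\frac{k_1}{T},\qquad \alpha_0=\frac{k_2}{r},\qquad \lambda=\sqrt{\frac{D}{\beta TM}} .
$$

*Then the algorithm is $(\epsilon,\delta)$-DP. Moreover, with $p_t\triangleq\Pr\{\|\Delta_t\|\le r\mid\boldsymbol\theta_t,\alpha_t\}$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[p_t\|\mathbf g_t\|^2\big]
\le 2r\tilde G\sqrt{\frac{\beta\,(L(\boldsymbol\theta_0)-L^*)}{T}\Big(1+\frac{d\nu_s^2T\log(1/\delta)}{2N^2\epsilon^2}\Big)}, \tag{5}
$$

*where $\tilde G\triangleq2\cosh(\kappa_2)/\kappa_1$, $\kappa_1\triangleq k_2e^{-k_1}$, and $\kappa_2\triangleq k_2e^{k_1}$.*

*Proof.* See Appendix B.2. $\square$

**Remark 5.6.** The constant $\tilde G$ and the learning rate are exactly those obtained in [1, proof of Theorem E.10 and Eq. (100)]. That paper treats $p_t$ as non-random when passing from its Eq. (91) to Eq. (92). In that case, the summand in (5) equals $\Pr\{\|\Delta_t\|\le r\}\,\mathbb E\|\mathbf g_t\|^2$, as written there. The form (5) also covers noise whose distribution depends on the iterate.

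A bound on the noise variance removes the weights.

**Corollary 5.7** (Corollary 7.7 of [1]). *In Theorem 5.5, suppose also that $\mathbb E_t\|\Delta_t\|^2\le\zeta^2$ for all $t$, and take $r=\max\{2\zeta,G\}$. Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf g_t\|^2\le\frac{2\tilde Gr^2}{r-\zeta}\sqrt{\frac{\beta DM}{T}} .
$$

*Proof.* See Appendix B.3. $\square$

## 6 Conclusion

The alignment needed for the convergence of DP-SGD-AdaSig follows from the addition formula for $\tanh$, which holds for vectors as an inequality. Every pair of opposite noise values contributes a non-negative amount to the descent, and pairs of norm at most $r$ contribute at least a fixed multiple of $\|\mathbf g_t\|^2$. These two facts give the full guarantee of [1].

## References

[1] F. Moradi Kalarde, A. Bereyhi, B. Liang, and M. Dong. Adaptive sigmoid clipping for balancing the direction–magnitude mismatch trade-off in differentially private learning. *NeurIPS*, 2025.

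[2] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *ACM CCS*, 2016.

[3] X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. *NeurIPS*, 2020. arXiv:2006.15429.

[4] Z. Bu, Y.-X. Wang, S. Zha, and G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. *NeurIPS*, 2023. arXiv:2206.07136.

[5] D. Jakovetić, D. Bajović, A. K. Sahu, S. Kar, N. Milošević, and D. Stamenković. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. arXiv:2204.02593, 2022.

[6] A. Armacki, S. Yu, D. Bajović, D. Jakovetić, and S. Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: Heavy-tailed noise and power of symmetry. arXiv:2410.15637, 2024.

[7] J. Byström. Sharp constants for some inequalities connected to the $p$-Laplace operator. *Journal of Inequalities in Pure and Applied Mathematics*, 6(2), Article 56, 2005.

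# Appendix

Appendix A verifies the privacy guarantee. Appendix B establishes the two vector inequalities and then derives Theorem 5.5 and Corollary 5.7.

## A Proof of Proposition 4.1: Privacy Guarantee

*Proof.* Each summand of $\hat{\mathbf s}_t$ has norm at most one. To bound the summands of $\hat{\mathbf r}_t$, take the tangent to the convex function $\cosh$ at $z_0=\ln4.68$. For $z\ge0$,

$$
1+\cosh z\ \ge\ (1+\cosh z_0-z_0\sinh z_0)+z\sinh z_0\ \ge\ \frac{z}{0.448},
$$

where the last step uses $z_0<1.5433$, $2.2331<\sinh z_0<2.2332$, and $\cosh z_0>2.4468$. Setting $z=\alpha_t\|\mathbf g_{i,t}\|$ shows that each summand of $\hat{\mathbf r}_t$ has norm at most $0.448/\alpha_t$.

Define $\sigma>0$ by $\sigma^{-2}=\sigma_s^{-2}+\sigma_r^{-2}$. The vector

$$
\Big(\frac{\sigma}{\sigma_s}\hat{\mathbf s}_t,\ \frac{\sigma\alpha_t}{0.448\,\sigma_r}\hat{\mathbf r}_t\Big)\in\mathbb R^{2d}
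$$

is a sum of per-sample vectors of squared norm at most $\sigma^2(\sigma_s^{-2}+\sigma_r^{-2})=1$, plus $\mathcal N(\mathbf 0,\sigma^2\mathbf I_{2d})$ noise. The earlier vectors of this form determine $\boldsymbol\theta_t$ and $\alpha_t$, and (4) gives $\sigma^2=\nu^2q^2T\log(1/\delta)/\epsilon^2$. By Theorem 3.1, the sequence of these vectors is $(\epsilon,\delta)$-DP. The output of the algorithm is a function of that sequence, so it is $(\epsilon,\delta)$-DP as well. $\square$

## B Theoretical Convergence Analysis

### B.1 Preliminaries

**Lemma B.1.** *For all $\mathbf x,\mathbf y\in\mathbb R^d$,*

$$
(\mathbf x+\mathbf y)^\top\big(\Phi(\mathbf x)+\Phi(\mathbf y)\big)\ \ge\ \frac{\|\mathbf x+\mathbf y\|\,\sinh\|\mathbf x+\mathbf y\|}{\cosh\|\mathbf x\|\,\cosh\|\mathbf y\|}. \tag{6}
$$

*Proof.* Write $\mathbf x=a\mathbf e$ and $\mathbf y=b\mathbf e'$ with $a,b\ge0$ and unit vectors $\mathbf e,\mathbf e'$, and let $c\triangleq\mathbf e^\top\mathbf e'\in[-1,1]$. The function

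$$
h(s)\triangleq\sqrt s\,\sinh\sqrt s=\sum_{k\ge0}\frac{s^{k+1}}{(2k+1)!}
$$

is convex on $[0,\infty)$, since its coefficients are non-negative. Multiplied by $\cosh a\cosh b$, the left-hand side of (6) becomes

$$
\begin{aligned}
(a+bc)\sinh a\cosh b+(b+ac)\cosh a\sinh b
&\overset{(a)}{=}\tfrac{1+c}{2}\,h\big((a+b)^2\big)+\tfrac{1-c}{2}\,h\big((a-b)^2\big)\\
&\overset{(b)}{\ge}h(a^2+b^2+2abc)=h\big(\|\mathbf x+\mathbf y\|^2\big),
\end{aligned}
$$

where (a) uses $h((a\pm b)^2)=(a\pm b)(\sinh a\cosh b\pm\cosh a\sinh b)$, and (b) is Jensen's inequality. $\square$

**Lemma B.2.** *For all $\mathbf g,\mathbf z\in\mathbb R^d$ and $R\ge\|\mathbf g\|$,*

$$
\mathbf g^\top\big(\Phi(\mathbf g+\mathbf z)+\Phi(\mathbf g-\mathbf z)\big)\ \ge\ \frac{2\|\mathbf g\|^2}{\cosh(2R)}\,\mathbb 1\{\|\mathbf z\|\le R\}. \tag{7}
$$

*Proof.* Let $\gamma\triangleq\|\mathbf g\|$, $a\triangleq\|\mathbf g+\mathbf z\|$, and $b\triangleq\|\mathbf g-\mathbf z\|$. Replacing $\mathbf z$ by $-\mathbf z$ if necessary, assume $a\ge b$. By Lemma B.1 and $\sinh\gamma\ge\gamma$, the left-hand side of (7) is at least

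$$
\frac{\gamma\sinh(2\gamma)}{\cosh a\cosh b}\ \ge\ \frac{2\gamma^2\cosh\gamma}{\cosh a\cosh b}\ \ge\ 0 .
$$

It remains to show that $\cosh a\cosh b\le\cosh(2R)\cosh\gamma$ when $\|\mathbf z\|\le R$. Since $a\le2R$, this is immediate if $b\le\gamma$. Otherwise $0\le a-b\le2R-\gamma$, and the parallelogram law gives

$$
(a+b)^2\le2(a^2+b^2)=4\|\mathbf z\|^2+4\gamma^2\le4R^2+4R\gamma\le(2R+\gamma)^2 .
$$

Therefore,

$$
\begin{aligned}
2\cosh a\cosh b&=\cosh(a+b)+\cosh(a-b)\\
&\le\cosh(2R+\gamma)+\cosh(2R-\gamma)=2\cosh(2R)\cosh\gamma .\qquad\square
\end{aligned}
$$

### B.2 Proof of Theorem 5.5

*Proof.* Privacy is Proposition 4.1. If $D=0$, then $\boldsymbol\theta_0$ minimizes $L$ and $\lambda=0$, so every $\mathbf g_t$ vanishes. Assume from now on that $D>0$.

By (3), each iteration changes $\ln\alpha_t$ by at most $k_1/T$. Hence

$$
\kappa_1\le r\alpha_t\le\kappa_2,\qquad 0\le t\le T-1. \tag{8}
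$$

Fix $t$, and put $\mathbf g=\alpha_t\mathbf g_t/2$, $\mathbf z=\alpha_t\Delta_t/2$, and $R=\alpha_tr/2$. Assumption 5.3 and $r\ge G$ give $\|\mathbf g\|\le R$. Then

$$
\begin{aligned}
\frac1B\,\mathbf g_t^\top\mathbb E_t\hat{\mathbf s}_t
&\overset{(a)}{=}\frac{2}{\alpha_t}\,\mathbb E_t\big[\mathbf g^\top\Phi(\mathbf g+\mathbf z)\big]
\overset{(b)}{=}\frac1{\alpha_t}\,\mathbb E_t\big[\mathbf g^\top\big(\Phi(\mathbf g+\mathbf z)+\Phi(\mathbf g-\mathbf z)\big)\big]\\
&\overset{(c)}{\ge}\frac{\alpha_t\,p_t\|\mathbf g_t\|^2}{2\cosh(r\alpha_t)}
\overset{(d)}{\ge}\frac{p_t\|\mathbf g_t\|^2}{r\tilde G},
\end{aligned} \tag{9}
$$

where (a) holds because $\mathbf n_t$ has mean zero and each of the $N$ sample gradients, distributed as $\mathbf g_t+\Delta_t$, is selected with probability $B/N$; (b) uses the symmetry of $\Delta_t$; (c) is Lemma B.2; and (d) follows from (8).

Next, $\|\Phi\|\le1$, the noise $\mathbf n_t$ is centered and independent of the clipped sum, and $|\mathcal B_t|$ is binomial with mean $B\ge1$. Thus,

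$$
\mathbb E_t\|\hat{\mathbf s}_t\|^2\le\mathbb E|\mathcal B_t|^2+d\sigma_s^2\le B^2+B+d\sigma_s^2\le2B^2M. \tag{10}
$$

Applying Assumption 5.2 to the update (3) and inserting (9) and (10), we obtain

$$
\mathbb E_tL(\boldsymbol\theta_{t+1})\le L(\boldsymbol\theta_t)-\frac{\lambda}{r\tilde G}\,p_t\|\mathbf g_t\|^2+\beta\lambda^2M .
$$

Take expectations and sum over $t=0,\dots,T-1$. Since $L(\boldsymbol\theta_T)\ge L^*$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[p_t\|\mathbf g_t\|^2\big]\le r\tilde G\Big(\frac{D}{\lambda T}+\beta\lambda M\Big).
$$

For $\lambda=\sqrt{D/(\beta TM)}$, the right-hand side equals $2r\tilde G\sqrt{\beta DM/T}$, which is (5). $\square$

### B.3 Proof of Corollary 5.7

*Proof.* The inequalities of Markov and Jensen give $p_t\ge1-\mathbb E_t\|\Delta_t\|/r\ge1-\zeta/r>0$. Insert this bound in (5) and divide by $1-\zeta/r$. $\square$
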